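# Recession methods and weak monotonicity for vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the strong vector equilibrium problem on a finite product of convex sets, with one convex criterion for each factor. Proper quasiconvexity is not assumed, and pseudomonotonicity is weakened to a sufficiency condition. Under lower semicontinuity in the second variable and finite-dimensional continuity in the first, the solution set is closed, and it is nonempty if the feasible set is compact. For weakly recessively compact factors in reflexive Banach spaces, it is nonempty and weakly compact if and only if there is no equilibrium at infinity. The restriction on the factors cannot be relaxed. Without the product structure even weak solutions are lost: on a bounded closed convex subset of a Hilbert space, all continuous weakly monotone vector variational inequalities are solvable if and only if the set is norm compact or the ordering cone is a half-space.

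*Keywords:* Strong vector equilibrium problems; Recession cones; Column sufficiency; Weak monotonicity

## 1. Introduction and formulations

Let $K$ be a nonempty convex set, let $Y$ be a real normed space, and let $C\neq Y$ be a closed convex cone with nonempty interior. A function $F:K\times K\to Y$ gives rise to the *strong vector equilibrium problem* (for short, SVEP)

$$\text{find}\quad \bar x\in K\quad\text{such that}\quad F(\bar x,y)\in C,\quad\forall y\in K, \tag{1.1}$$

and to the *weak* problem

$$\text{find}\quad \bar x\in K\quad\text{such that}\quad F(\bar x,y)\notin-\operatorname{int}C,\quad\forall y\in K. \tag{1.2}$$

Ansari and Flores-Bazán [3] treated both problems, also for multivalued $F$, by recession methods in reflexive Banach spaces. Their conditions for the solution set of (1.1) to be nonempty, or nonempty and bounded, require that $F(x,\cdot)$ be properly $C$-quasiconvex and that

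$$F(x,y)\in C\quad\text{implies}\quad F(y,x)\in-C. \tag{1.3}$$

Later approaches to (1.1) use coercivity [2] or slopes of merit functions [20]. Proper quasiconvexity is a severe restriction. It fails already for $F(x,y)=y-x$ on a square with $C=\mathbb R^2_+$, and so it excludes the simplest Nash equilibrium problems.

Nash problems are instances of (1.1) with

$$K=\prod_{i=1}^m K_i,\qquad C=\mathbb R^m_+,\qquad F(x,y)=\big(f_1(x,y_1),\dots,f_m(x,y_m)\big), \tag{1.4}$$

where $f_i:K\times K_i\to\mathbb R$. In infinite dimensions, the existence results known to us for (1.4) use either a continuity property in $x$ for the topology in which $K$ is compact [4,5], or pseudomonotonicity of sums of the $f_i$ with fixed weights [14]. We shall use instead the following weakening of (1.3):

$$F(x,y)\in C\quad\text{implies}\quad F(y,x)\notin C\setminus\{0\}. \tag{1.5}$$

This is an ordinal form of the column sufficiency of Cottle, Pang and Venkateswaran [8]. It covers the $P$-functions of Moré and Rheinboldt [17]; see [10] for the finite-dimensional theory.

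For scalar pseudomonotone problems in finite dimensions, the solution set is nonempty and compact exactly when a certain recession cone is trivial [9,12]. Under (1.5) the corresponding cone of [3] can be trivial while no solution exists (Example 4.1). Our first main result identifies the object that replaces it. It consists of *equilibria at infinity*, in which some blocks escape, each in its own direction, while the others stay finite.

Our second main result shows that the structure (1.4) is indispensable. An operator $T:K\to L(X,Y)$, where $K\subseteq X$, is *weakly $C$-monotone* if

$$\big(T(x)-T(y)\big)(x-y)\notin-\operatorname{int}C,\quad\forall x,y\in K. \tag{1.6}$$

This extends monotonicity in the same way as (1.2) extends the scalar problem, and its strict form implies (1.5) for $F(x,y)=T(x)(y-x)$. We prove that in Hilbert spaces the Minty–Browder theorem extends to (1.6) only in the two trivial cases.

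Section 2 collects notation and tools. Section 3 proves closedness, existence and a convexity property for the solution set of (1.1) under (1.4) and hypothesis (H) below. Section 4 contains the recession characterization and determines the sets on which it is valid. Section 5 deals with (1.6). We consider only single-valued $F$, and we assume continuity on finite-dimensional sets where [3] needs it only along segments. Thus our results do not contain those of [3].

## 2. Preliminaries

In Sections 2–4, $I=\{1,\dots,m\}$, each $K_i$ is a nonempty convex subset of a real Hausdorff topological vector space $X_i$, and $K,C,F$ are as in (1.4). The solution set of (1.1) is denoted by $E$.

A *box* is a product of nonempty convex sets $L_i\subseteq K_i$. It is *polytopal* if each $L_i$ is a polytope. We put

$$G(y)=\{x\in K: F(x,y)\in C\},\qquad \operatorname{Sol}(L)=L\cap\bigcap_{y\in L}G(y).$$

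We use Ky Fan's inequality [11]: if $Q$ is nonempty, compact and convex, and $\varphi:Q\times Q\to\mathbb R$ is upper semicontinuous in the first variable, convex in the second and zero on the diagonal, then $\varphi(y,\cdot)\ge0$ for some $y\in Q$.

**Proposition 2.1.** *Let $Q$ be a polytopal box. Assume that $f_i(x,x_i)=0$, that $f_i(x,\cdot)$ is convex, and that $f_i(\cdot,z)$ is continuous on $Q$. Let $h_i:Q_i\to\mathbb R$ be continuous and convex. Then there is $y\in Q$ such that*

$$f_i(y,z)\ge h_i(y_i)-h_i(z),\quad\forall z\in Q_i,\ \forall i\in I.$$

*In particular, $\operatorname{Sol}(Q)\ne\emptyset$.*

**Proof.** Apply Fan's inequality to $\varphi(y,z)=\sum_i[f_i(y,z_i)+h_i(z_i)-h_i(y_i)]$, and let $z$ differ from $y$ in one block only. $\square$

The recession cone of $K_i$ is $K_i^\infty=\{v: K_i+\lambda v\subseteq K_i,\ \forall\lambda>0\}$. If $K_i$ is closed in a Banach space, this cone contains all weak limits of $z_n/\|z_n\|$ with $z_n\in K_i$ and $\|z_n\|\to\infty$.

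**Definition 2.1.** An *extended point* $\omega$ consists of a set $J\subseteq I$, directions $v_i\in K_i^\infty\setminus\{0\}$ for $i\in J$, and points $\omega_i\in K_i$ for $i\notin J$. For $y\in K$ let

$$S_\omega(y)=\{i\in J:\ \exists\lambda>0,\ f_i(y,y_i+\lambda v_i)>0\}\ \cup\ \{i\notin J:\ f_i(y,\omega_i)>0\},$$

and let

$$U(\omega)=\{y\in K:\ J\subseteq S_\omega(y),\ \text{and } y_i=\omega_i \text{ for all } i\notin S_\omega(y)\}.$$

We call $\omega$ an *equilibrium at infinity* if $J\neq\emptyset$ and $U(\omega)=\emptyset$.

The points of $K$ are the extended points with $J=\emptyset$. For $m=1$, the equilibria at infinity are the nonzero elements of the cone

$$R_1'=\{v\in K^\infty: F(y,y+\lambda v)\in-C,\ \forall y\in K,\ \forall\lambda>0\}$$

of [3].

**Definition 2.2** (cf. [16]). A closed convex subset of a reflexive Banach space is *weakly recessively compact* if it contains no sequence with $\|z_n\|\to\infty$ and $z_n/\|z_n\|\rightharpoonup0$.

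Bounded sets and finite-dimensional sets have this property. So does any set on which $\|z\|\le\ell(z)+c$ for a continuous linear functional $\ell$ and a constant $c$.

## 3. Existence results for a solution of SVEP

The following assumptions are used in this section and the next.

**Hypothesis (H).** For every $i\in I$:

- $(f_0)$ $f_i(x,x_i)=0$ for all $x\in K$;
- $(f_1)$ for all $x,y\in K$, $F(x,y)\in C$ implies $F(y,x)\notin C\setminus\{0\}$;
- $(f_2)$ $f_i(x,\cdot)$ is convex for all $x\in K$;
- $(f_3)$ $f_i(\cdot,z)$ is continuous on every polytopal box, for all $z\in K_i$;
- $(f_4)$ $f_i(x,\cdot)$ is lower semicontinuous for all $x\in K$.

Hypothesis (H) is inherited by every box. The dual sets $\{x:F(y,x)\notin C\setminus\{0\}\}$ need not be closed, so the usual KKM argument does not apply to them. The next lemma replaces that step.

**Lemma 3.1.** *Assume* (H), *and let $\omega$ be an extended point with $U(\omega)\neq\emptyset$. Then there is $y\in U(\omega)$ such that*

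$$f_i(y,z)\ge0,\quad\forall z\in K_i,\ \forall i\notin S_\omega(y). \tag{3.1}$$

**Proof.** Choose $y\in U(\omega)$ for which $S_\omega(y)$ has the largest cardinality. Suppose that $f_i(y,z)<0$ for some $i\notin S_\omega(y)$ and $z\in K_i$. Then $i\notin J$ and $y_i=\omega_i$. Let $y'$ be obtained from $y$ by replacing $y_i$ with $(1-t)\omega_i+tz$.

For small $t\in\,]0,1[$, $(f_3)$ gives $f_i(y',z)<0$ and $S_\omega(y)\subseteq S_\omega(y')$. By $(f_0)$ and $(f_2)$,

$$0=f_i(y',y_i')\le(1-t)f_i(y',\omega_i)+tf_i(y',z),$$

so $f_i(y',\omega_i)>0$. The other blocks have not moved. Hence $y'\in U(\omega)$ and $S_\omega(y')\supseteq S_\omega(y)\cup\{i\}$, contrary to the choice of $y$. $\square$

**Theorem 3.1.** *Under hypothesis* (H),

$$E=\bigcap_{y\in K}\operatorname{cl}_K G(y)=\{x\in K: F(y,x)\notin C\setminus\{0\},\ \forall y\in K\}.$$

*In particular, $E$ is closed in $K$. If $K$ is compact, then $E$ is nonempty and compact.*

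**Proof.** The set $E$ is contained in the second set by definition, and in the third by $(f_1)$.

Let $x\in K\setminus E$. Since $x\in U(x)$, Lemma 3.1 gives $y\in U(x)$ satisfying (3.1). The set $S_x(y)$ is nonempty, since otherwise $y=x$ and (3.1) would give $x\in E$. By $(f_4)$,

$$O=\{a\in K: f_i(y,a_i)>0,\ \forall i\in S_x(y)\}$$

is a neighborhood of $x$ in $K$. By (3.1), $F(y,a)\in C\setminus\{0\}$ for all $a\in O$. Thus $x$ is not in the third set. By $(f_1)$, $O\cap G(y)=\emptyset$, so $x$ is not in the second set either.

Every finite subset of $K$ lies in a polytopal box. By Proposition 2.1 the sets $G(y)$ therefore have the finite intersection property, and the last assertion follows. $\square$

In the terminology of Tian [19], the first equality says that $G$ is transfer closed-valued.

The solution set need not be convex. What remains of convexity is a block form of the monovexity of [7].

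**Theorem 3.2.** *Under hypothesis* (H), *any $a,b\in E$ are joined by a continuous path in $E$ along which every block moves monotonically on the segment from $a_i$ to $b_i$.*

**Proof.** Let $Q=\prod_i[a_i,b_i]$. We first show that for $k\in I$ and $p\in[a_k,b_k]$ there is $c\in E\cap Q$ with $c_k=p$.

Take a polytopal box $L\supseteq Q$ and $\delta\in\,]0,1[$. Put

$$V_k=(1-\delta)p+\delta L_k,\qquad V_i=(1-\delta)Q_i+\delta L_i\quad(i\ne k),$$

and choose $c\in\operatorname{Sol}(V)$. For $i\neq k$ we have $f_i(c,a_i)\ge0$. Since $F(a,c)\in C$, $(f_1)$ yields $f_k(c,a_k)\le0$. Likewise $f_k(c,b_k)\le0$, and so $f_k(c,p)\le0$. For $z\in L_k$ it follows that

$$0\le f_k\big(c,(1-\delta)p+\delta z\big)\le\delta f_k(c,z).$$

In particular $F(c,a)\in C$, whence $F(c,a)=0$ by $(f_1)$. The same estimate in block $i\ne k$, with $a_i$ in place of $p$, now gives $c\in\operatorname{Sol}(L)$.

Letting $\delta\downarrow0$ and using $(f_3)$, we see that the compact set $\{c\in Q\cap\operatorname{Sol}(L):c_k=p\}$ is nonempty. These sets decrease as $L$ grows, so they have a common point. This point belongs to $E$.

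Now identify $Q$ with a cube $[0,1]^d$ so that $a=0$ and $b=(1,\dots,1)$. Let $M$ be a maximal chain in the compact set $E\cap Q$ for the coordinatewise order. Then $M$ is compact and contains $a$ and $b$, and the sum $\sigma$ of the coordinates is injective on $M$. If $\sigma(M)$ had a gap, the first part of the proof, applied to the two solutions bounding the gap, would enlarge $M$. Hence $\sigma:M\to[0,d]$ is a homeomorphism, and its inverse is the required path. $\square$

Let the $X_i$ be Banach spaces. We call $A=(A_i)_{i\in I}$, $A_i:K\to X_i^*$, *column sufficient* if, whenever the $m$ numbers $\langle A_ix-A_iy,x_i-y_i\rangle$ are all nonpositive, they are all zero.

**Corollary 3.1.** *Let the $K_i$ be weakly compact. Let $A$ be column sufficient and weak$^*$ continuous on finite-dimensional subsets of $K$. Then the set of $x\in K$ with*

$$\langle A_ix,z-x_i\rangle\ge0,\quad\forall z\in K_i,\ \forall i\in I,$$

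*is nonempty and weakly compact.*

**Proof.** Take $f_i(x,z)=\langle A_ix,z-x_i\rangle$ and use the weak topologies. The $i$th component of $F(x,y)+F(y,x)$ is $-\langle A_ix-A_iy,x_i-y_i\rangle$, which gives $(f_1)$. The other conditions of (H) are clear. $\square$

For $m=1$ this is the classical theorem on monotone variational inequalities.

Recall that the equilibria of a game are *interchangeable* [18] if every profile made up of equilibrium strategies is an equilibrium.

**Corollary 3.2.** *Consider a game with compact convex strategy sets $K_i$ and costs $\theta_i:K\to\mathbb R$. Let $\theta_i$ be convex and lower semicontinuous in $x_i$, and continuous on polytopal boxes. Assume that, whenever each player is restricted to at most two strategies, the pure equilibria of the restricted game, if any, are interchangeable. Then the set of Nash equilibria is nonempty and compact.*

**Proof.** Take $f_i(x,z)=\theta_i(z,x_{-i})-\theta_i(x)$. If $F(x,y),F(y,x)\in C$, then $x$ and $y$ are equilibria of the game on $\prod_i\{x_i,y_i\}$. Hence so is $(x_i,y_{-i})$, and $f_i(y,x_i)\le0$ for each $i$. Thus $(f_1)$ holds. $\square$

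**Remark 3.1.**

(a) The interchangeability assumption holds in every two-person zero-sum game.

(b) In $(f_1)$, $C\setminus\{0\}$ cannot be replaced by $\operatorname{int}C$. Any unsolvable scalar problem satisfies the weakened condition once a second block with $f_2\equiv0$ is added.

## 4. Recession conditions for SVEP

In this section the $X_i$ are reflexive Banach spaces, the $K_i$ are closed, and (H) holds. By convexity, $(f_4)$ means the same for the norm and the weak topology. We write

$$\|x\|=\max_i\|x_i\|,\qquad K_i^r=\{z\in K_i:\|z\|\le r\},\qquad K^r=\prod_iK_i^r.$$

By Theorem 3.1, $E$ is weakly closed, and $\operatorname{Sol}(K^r)\ne\emptyset$ whenever $K^r\neq\emptyset$.

**Lemma 4.1.** *Let $a,u\in K$ with $\|u\|<r$, and let $F(a,y)\in C$ for all $y\in K^r$. If $F(a,u)\in-C$, or if $u\in E$, then $a\in E$.*

**Proof.** If $u\in E$, then $F(a,u)=0$ by $(f_1)$. So assume $F(a,u)\in-C$. For $z\in K_i$ and small $t>0$,

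$$0\le f_i\big(a,(1-t)u_i+tz\big)\le tf_i(a,z).\qquad\square$$

The truncation argument of [3, Theorem 4.1] now characterizes solvability.

**Theorem 4.1.** *Under the assumptions of this section, $E\ne\emptyset$ if and only if*

$(*)$ *for every sequence $(x^n)$ in $K$ with $\|x^n\|\to\infty$ which eventually lies in each $G(y)$, there exist $u\in K$ and $\bar n$ such that $\|u\|<\|x^{\bar n}\|$ and $F(x^{\bar n},u)\in-C$.*

*In that case $\operatorname{Sol}(K^r)=E\cap K^r$ for all large $r$.*

**Proof.** If $u\in E$, then $F(x^n,u)=0$ for large $n$ by $(f_1)$, so $(*)$ holds. The last assertion follows from Lemma 4.1.

Conversely, choose $x^n\in\operatorname{Sol}(K^n)$ for large $n$. If $\|x^n\|<n$ for some $n$, apply Lemma 4.1 with $a=u=x^n$. Otherwise $(*)$ provides $u$ and $\bar n$, and Lemma 4.1 gives $x^{\bar n}\in E$. $\square$

We come to the first main result.

**Theorem 4.2.** *Let the $K_i$ be closed convex subsets of reflexive Banach spaces, and let $F$ satisfy* (H). *Consider the assertions:*

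(a) *$E$ is nonempty and weakly compact;*

(b) *there is $r>0$ with $K^r\neq\emptyset$ such that for every $x\in K\setminus K^r$ some $y\in K^r$ satisfies $F(x,y)\notin C$;*

(c) *there is no equilibrium at infinity.*

*Then* (a) $\Leftrightarrow$ (b) $\Rightarrow$ (c). *If every $K_i$ is weakly recessively compact, all three are equivalent.*

**Proof.** (a) $\Rightarrow$ (b). Choose $r$ with $E\subseteq K^{r-1}$. By Lemma 4.1, a point $x\notin K^r$ violating (b) would belong to $E$, which is impossible.

(b) $\Rightarrow$ (a). By (b), both $E$ and $\operatorname{Sol}(K^{r+1})$ lie in $K^r$. Any $a\in\operatorname{Sol}(K^{r+1})$ belongs to $E$, by Lemma 4.1 with $u=a$. Thus $E$ is nonempty, bounded and weakly closed.

(a) $\Rightarrow$ (c). Let $\omega$ be an extended point with $J\ne\emptyset$. We shall obtain an element of $U(\omega)$ by tilting the problem towards $\omega$.

For $i\in J$ we may assume $\|v_i\|=1$, and we choose $\ell_i\in X_i^*$ with $\|\ell_i\|=\ell_i(v_i)=1$. Take $r$ such that $E\subseteq K^{r-1}$ and $\|\omega_i\|\le r$ for $i\notin J$. Define a weakly compact box $L$ by

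$$L_i=K_i^r+[0,2r+1]v_i\quad(i\in J),\qquad L_i=K_i^r\quad(i\notin J).$$

By Lemma 4.1, $\operatorname{Sol}(L)\subseteq E$. So $\operatorname{Sol}(L)$ lies in the weakly open set

$$O=\{x:\ell_i(x_i)<r,\ \forall i\in J\}.$$

By Theorem 3.1, applied on $L$, and by compactness, there is a finite set $\Lambda\subseteq L$ with $L\cap\bigcap_{y\in\Lambda}G(y)\subseteq O$.

Choose polytopes $P_i\subseteq K_i^r$, with $\omega_i\in P_i$ for $i\notin J$, so that $\Lambda$ lies in the box $Q$ given by

$$Q_i=P_i+[0,2r+1]v_i\quad(i\in J),\qquad Q_i=P_i\quad(i\notin J).$$

Then $\operatorname{Sol}(Q)\subseteq O$. For $\varepsilon>0$, let $y^\varepsilon\in Q$ be given by Proposition 2.1 with

$$h_i=-\varepsilon\ell_i\quad(i\in J),\qquad h_i=\varepsilon\|\cdot-\,\omega_i\|\quad(i\notin J).$$

By $(f_3)$, all cluster points of $y^\varepsilon$ as $\varepsilon\downarrow0$ lie in $\operatorname{Sol}(Q)$. Hence we can fix $\varepsilon$ with $y=y^\varepsilon\in O$.

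For $i\in J$, write $y_i=p+tv_i$ with $p\in P_i$ and $t\ge0$. Then $t=\ell_i(y_i)-\ell_i(p)<2r$, so $y_i+v_i\in Q_i$ and

$$f_i(y,y_i+v_i)\ge\varepsilon>0.$$

For $i\notin J$ we have $f_i(y,\omega_i)\ge\varepsilon\|y_i-\omega_i\|$. Therefore $y\in U(\omega)$.

(c) $\Rightarrow$ (b), when the $K_i$ are weakly recessively compact. If (b) fails, then for all large $n$ there is $x^n\in K\setminus K^n$ with

$$F(x^n,y)\in C,\quad\forall y\in K^n. \tag{4.1}$$

After passing to a subsequence, there is a nonempty set $J\subseteq I$ such that

$$\|x_i^n\|\to\infty,\quad \frac{x_i^n}{\|x_i^n\|}\rightharpoonup v_i\quad(i\in J),\qquad x_i^n\rightharpoonup\omega_i\quad(i\notin J).$$

By assumption $v_i\ne0$, so these data form an extended point $\omega$. By (c) and Lemma 3.1, some $y\in U(\omega)$ satisfies (3.1).

We claim that $f_i(y,x_i^n)>0$ for $i\in S_\omega(y)$ and large $n$. For $i\notin J$ this follows from $(f_4)$. Let $i\in J$, choose $\lambda>0$ with $f_i(y,y_i+\lambda v_i)>0$, and put $t_n=\lambda/\|x_i^n\|$. Then $(1-t_n)y_i+t_nx_i^n\rightharpoonup y_i+\lambda v_i$, and for large $n$,

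$$0<f_i\big(y,(1-t_n)y_i+t_nx_i^n\big)\le t_nf_i(y,x_i^n).$$

This proves the claim. Together with (3.1), it gives $F(y,x^n)\in C\setminus\{0\}$ for large $n$, which contradicts (4.1) and $(f_1)$. $\square$

The equivalence of (a) and (b) needs no compactness assumption like $(f_5')$ in [3, Theorem 4.2]. For (c), the assumption on the factors is exactly what is needed.

**Theorem 4.3.** *Let the $K_i$ be nonempty closed convex subsets of reflexive Banach spaces. The implication* (c) $\Rightarrow$ (a) *holds for every $F$ satisfying* (H) *if and only if every $K_i$ is weakly recessively compact.*

**Proof.** Only necessity remains. Suppose that $z_n\in K_1$, $\|z_n\|\to\infty$ and $u_n=z_n/\|z_n\|\rightharpoonup0$. Every normalized weakly null sequence has a basic subsequence [6], so we may assume that $(u_n)$ is basic. Let $D$ be the closed convex hull of the $z_n$. Each coordinate functional of $(u_n)$ is bounded on $D$. Consequently, if $d_k\in D$, $t_k\to\infty$ and $d_k/t_k\rightharpoonup w$, then $w=0$.

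It follows that for all $z\in X_1$ and $v\ne0$,

$$\operatorname{dist}(z+tv,D)\ge\tfrac34t\|v\|\quad\text{for large }t.$$

Indeed, otherwise we would obtain such a weak limit $w$ with $\|v-w\|\le\frac34\|v\|$.

By the uniform boundedness principle, some $\ell\in X_1^*$ with $\|\ell\|=\frac12$ is unbounded below on $D$. Put $h_1=\operatorname{dist}(\cdot,D)+\ell$, put $h_i=\|\cdot\|$ for $i>1$, and let

$$f_i(x,z)=h_i(z)-h_i(x_i).$$

Then $F(y,x)=-F(x,y)$, and (H) holds. Each $h_i$ tends to $+\infty$ along every ray. Hence, for any extended point $\omega$, every $y\in K$ with $y_i=\omega_i$ for $i\notin J$ lies in $U(\omega)$, and (c) holds. But $E=\emptyset$, since $h_1$ is unbounded below on $K_1$. $\square$

The obstruction in this proof is a scalar one. It is close to the results of Adly, Ernst and Théra on well-positioned sets [1].

Taking $K_i=\mathbb R_+$ in Theorem 4.2, we obtain the following.

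**Corollary 4.1.** *Let $A:\mathbb R^m_+\to\mathbb R^m$ be continuous and column sufficient with one-dimensional blocks. The complementarity problem*

$$x\ge0,\qquad A(x)\ge0,\qquad\langle A(x),x\rangle=0$$

*has a nonempty bounded solution set if and only if, for every nonempty $J\subseteq I$ and every $x\ge0$, there is $y\ge0$ such that*

- *$A_i(y)>0$ for each $i\in J$;*
- *$y_i=x_i$ or $A_i(y)(x_i-y_i)>0$ for each $i\notin J$.*

The case $J=I$ is strict feasibility. The other cases cannot be omitted.

**Example 4.1.** The map $A(x)=(x_2-1,\,x_2)$ on $\mathbb R^2_+$ is column sufficient. Since $A(0,2)=(1,2)$, the problem is strictly feasible and $R_1'=\{0\}$. Nevertheless $E=\emptyset$: a solution would have $x_2=0$, and then $A_1(x)=-1$. Here $J=\{1\}$, $v_1=1$, $\omega_2=0$ is an equilibrium at infinity.

## 5. Solvability of weakly monotone problems

We now drop the structure (1.4). Throughout this section, $K$ is a nonempty bounded closed convex subset of a real Hilbert space $X$, and continuity refers to the norm topologies. For $T:K\to L(X,Y)$, problem (1.2) becomes

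$$\text{find}\quad\bar x\in K\quad\text{such that}\quad T(\bar x)(y-\bar x)\notin-\operatorname{int}C,\quad\forall y\in K. \tag{5.1}$$

**Theorem 5.1.** *Problem* (5.1) *has a solution for every continuous weakly $C$-monotone $T$ if and only if $K$ is norm compact or $C$ is a half-space. In every other case there is a bounded continuous $T$ for which* (5.1) *has no solution, although the operators $T(x)$ take their values in one two-dimensional subspace and*

$$\big(T(x)-T(y)\big)(x-y)\notin-C,\quad\forall x\neq y. \tag{5.2}$$

With three criteria, even a uniform modulus of monotonicity does not help.

**Theorem 5.2.** *Suppose that $K$ is not norm compact, and let $k\in\,]0,1[$. There are continuous maps $A_1,A_2,A_3:K\to K$ such that, for all $x,y\in K$,*

$$\min_j\|A_jx-A_jy\|\le k\|x-y\|\qquad\text{and}\qquad x\notin\operatorname{co}\{A_1x,A_2x,A_3x\}.$$

*The operators $T_jx=x-A_jx$ satisfy*

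$$\max_j\,\langle T_jx-T_jy,x-y\rangle\ge(1-k)\|x-y\|^2,$$

*and* (5.1), *with $T=(T_1,T_2,T_3)$ and $C=\mathbb R^3_+$, has no solution.*

In both constructions one criterion is responsible for distant pairs of points, and the others for nearby pairs. The first criterion can then be altered on a small scale so that all solutions disappear. We remove them by pushing along a closed topological ray, an idea due to Klee [13]; see also [15].

Assume that $K$ is not norm compact. Both theorems are invariant under translations and dilations of $K$. By weak compactness we may therefore suppose that $0\in K$, and that there are $z_0,z_1,\ldots\in K$ with

$$z_n\rightharpoonup0,\qquad\|z_n\|^2\ge15,\qquad|\langle z_n,z_l\rangle|\le1\quad(n\ne l).$$

Every convex combination of three of these points has norm at least $2$. Let $\gamma:[0,\infty[\,\to K$ be a $C^1$ path which runs through the segment $[z_n,z_{n+1}]$ on $[n,n+1]$, with zero velocity at the integers. Then $2\le\|\gamma(t)\|\le M$ for some $M$, and $\gamma(t)\rightharpoonup0$ as $t\to\infty$.

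**Lemma 5.1.** *Let $\Sigma\subseteq K\times[0,\infty[$ contain no sequence $(x_n,t_n)$ with $(x_n)$ norm convergent and $t_n\to\infty$. Then there is a continuous $\rho:K\to[1,\infty[$ whose graph does not meet $\Sigma$.*

**Proof.** Each point of $K$ has a neighborhood over which the second coordinates of $\Sigma$ are bounded. Combine strict upper bounds, chosen at least $1$, by a locally finite partition of unity. $\square$

**Lemma 5.2.** *Let $V_1,\dots,V_q:K\to X$ be continuous, let $\mathcal P\subseteq K\times K$, and let $k\in\,]0,1[$. Assume that*

(i) *$0\notin\operatorname{co}\{V_1x,\dots,V_qx\}$ for all $x\in K$;*

(ii) *every $x\in K$ with $0\in\operatorname{co}\{x,V_1x,\dots,V_qx\}$ has a neighborhood $N$ with $(N\times N)\cap\mathcal P=\emptyset$.*

*Then there is a continuous $g:K\to K$ such that $\|g(x)-g(y)\|\le k\|x-y\|$ for all $(x,y)\in\mathcal P$, and*

$$0\notin\operatorname{co}\{x-g(x),V_1x,\dots,V_qx\},\quad\forall x\in K.$$

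**Proof.** Define the continuous function

$$\varepsilon(x)=\frac{k}{2M}\min\Big\{1,\ \inf_{(a,b)\in\mathcal P}\max\{\|x-a\|,\|x-b\|\}\Big\}.$$

It is positive at the points described in (ii). For $(x,y)\in\mathcal P$, both $\varepsilon(x)$ and $\varepsilon(y)$ are at most $k\|x-y\|/(2M)$. Let

$$\Sigma=\big\{(x,t):0\in\operatorname{co}\{x-\varepsilon(x)\gamma(t),V_1x,\dots,V_qx\}\big\}.$$

Suppose that $(x_n,t_n)\in\Sigma$, $x_n\to x$ and $t_n\to\infty$. There are convex weights $\lambda^n$, which we may assume converge to some $\lambda$, such that

$$\lambda_0^n\varepsilon(x_n)\gamma(t_n)=\lambda_0^nx_n+\sum_{j=1}^q\lambda_j^nV_jx_n.$$

The right side converges in norm, and the left side converges weakly to $0$. Since $\|\gamma\|\ge2$, we get

$$\lambda_0\varepsilon(x)=0,\qquad\lambda_0x+\sum_{j=1}^q\lambda_jV_jx=0.$$

The second equality gives $\lambda_0>0$ by (i), and $\varepsilon(x)>0$ by (ii). This contradicts the first.

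Thus Lemma 5.1 provides a function $\rho$, and we put $g(x)=\varepsilon(x)\gamma(\rho(x))$. Its values lie in $K$, because $0\in K$ and $0\le\varepsilon\le1$. On $\mathcal P$ we have

$$\|g(x)-g(y)\|\le M\big(\varepsilon(x)+\varepsilon(y)\big)\le k\|x-y\|.$$

The last assertion holds because $(x,\rho(x))\notin\Sigma$. $\square$

Call $V:K\to X$ *inward* if, for each $x\in K$, $Vx=a(x-p)$ with some $a>0$ and $p\in K$.

**Lemma 5.3.** *Let $T_1,\dots,T_q$ be inward. If $x$ solves* (5.1) *for $T=(T_1,\dots,T_q)$ and $C=\mathbb R^q_+$, then $0\in\operatorname{co}\{T_1x,\dots,T_qx\}$.*

**Proof.** Separating $T(x)(K-x)$ from $-\operatorname{int}C$, we find a convex combination $w$ of the $T_jx$ with $\langle w,y-x\rangle\ge0$ for all $y\in K$. Since $K$ is convex, $w=a(x-p)$ with $a>0$ and $p\in K$. Taking $y=p$ gives $w=0$. $\square$

**Proof of Theorem 5.1.** Let $\xi\in Y^*\setminus\{0\}$ be nonnegative on $C$. Every solution of the scalar variational inequality for $\xi\circ T$ solves (5.1). If $K$ is norm compact, such a solution exists by Fan's inequality. If $C=\{\xi\ge0\}$, then $\xi\circ T$ is monotone, and a solution exists by Corollary 3.1 with $m=1$.

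Now suppose that $K$ is not norm compact and that $C$ is not a half-space.

*Step 1: an operator that is monotone near a curve.* Choose a $C^1$ function $\tau:[0,1[\,\to[0,\infty[$ which vanishes on $[0,\frac12]$ and tends to $\infty$ at $1$. Put

$$\Gamma(r)=\frac{\gamma(\tau(r))}{\|\gamma(\tau(r))\|},\qquad\mu(r)=\exp\Big(-2\int_0^r\|\Gamma'(s)\|^2ds\Big),\qquad Z=\{r\Gamma(r):0\le r<1\}.$$

Then $2\Gamma(r)\in K$. As $r\to1$, the points $r\Gamma(r)$ tend weakly to $0$ while their norms tend to $1$. Hence $Z$ is closed in $X$.

On the open unit ball define the $C^1$ map

$$W(x)=\mu(\|x\|)\big(x-2\Gamma(\|x\|)\big).$$

Near $0$ its derivative is the identity. Let $x=r\Gamma(r)$ with $r>0$, let $d\in X$, and put $t=\langle\Gamma(r),d\rangle$. Using $\mu'=-2\|\Gamma'\|^2\mu$ and $2|t|\,\|\Gamma'\|\,\|d\|\le2t^2\|\Gamma'\|^2+\frac12\|d\|^2$, we obtain

$$\langle DW(x)d,d\rangle=\mu(r)\Big[\|d\|^2-2t\langle\Gamma'(r),d\rangle+2(2-r)\|\Gamma'(r)\|^2t^2\Big]\ge\tfrac12\mu(r)\|d\|^2.$$

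Therefore $W$ is strictly monotone on some ball about each point of $Z$.

Choose a continuous $\beta:X\to[0,1]$ which equals $1$ on a neighborhood of $Z$ and $0$ on a neighborhood of $\{x:\|x\|\ge1\}$. For $x\in K$ set

$$Vx=\beta(x)W(x)+(1-\beta(x))x,$$

where the first term is $0$ if $\|x\|\ge1$. Then $V$ is bounded, continuous and inward.

*Step 2: two criteria.* Suppose that $\lambda_0x+\lambda_1Vx=0$ with convex weights $\lambda_0,\lambda_1$. If $\beta(x)=0$, then $x=0$, contrary to $\beta(0)=1$. So $r=\|x\|<1$, and

$$\big[\lambda_0+\lambda_1\big(1-\beta(x)+\beta(x)\mu(r)\big)\big]x=2\lambda_1\beta(x)\mu(r)\Gamma(r).$$

The bracket is positive. Thus $x$ is a nonnegative multiple of $\Gamma(r)$, that is, $x\in Z$. At such a point $Vx=\mu(r)(r-2)\Gamma(r)\neq0$.

Together with Step 1, this verifies (i) and (ii) of Lemma 5.2 for $q=1$, $V_1=V$ and

$$\mathcal P=\{(x,y):x\ne y,\ \langle Vx-Vy,x-y\rangle\le0\}.$$

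Let $g$ be given by that lemma with $k=\frac12$, and put $T_1x=x-g(x)$ and $T_2=V$. Using $T_1$ on $\mathcal P$ and $T_2$ off $\mathcal P$, we get

$$\max_{j=1,2}\langle T_jx-T_jy,x-y\rangle>0,\quad\forall x\ne y. \tag{5.3}$$

Both operators are inward, and $0\notin\operatorname{co}\{T_1x,T_2x\}$ for all $x$. By Lemma 5.3,

$$\text{for every }x\in K\text{ there is }y\in K\text{ with }\langle T_jx,y-x\rangle<0,\quad j=1,2. \tag{5.4}$$

*Step 3: an arbitrary cone.* There is $z\notin C\cup(-C)$, for otherwise $\{\xi>0\}\subseteq C\subseteq\{\xi\ge0\}$ and $C$ would be a half-space. Take $e\in\operatorname{int}C$ and let $\Pi=\operatorname{span}\{e,z\}$. The plane cone $C\cap\Pi$ is closed, has interior points in $\Pi$, and contains neither $z$ nor $-z$. Hence it is generated by two independent vectors $c_1,c_2$. Since $\Pi$ meets $\operatorname{int}C$, their combinations with positive coefficients lie in $\operatorname{int}C$. Define

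$$T(x)d=\langle T_1x,d\rangle c_1+\langle T_2x,d\rangle c_2.$$

Then (5.3) gives (5.2), and (5.4) shows that (5.1) has no solution. $\square$

**Proof of Theorem 5.2.** Let $s_1:\mathbb R\to\mathbb R$ be the continuous function which equals $n$ on $[n-\frac13,n+\frac13]$ for each integer $n$ and is affine in between. Put $s_2(t)=s_1(t-\frac12)+\frac12$. Then $|s_j(t)-t|\le\frac13$. The intervals on which $s_1$ or $s_2$ is constant cover $\mathbb R$, and consecutive ones overlap in length $\frac16$. Thus

$$|t-t'|\le\tfrac16\quad\text{implies}\quad s_1(t)=s_1(t')\ \text{ or }\ s_2(t)=s_2(t'). \tag{5.5}$$

Let

$$\Sigma=\big\{(x,t):t\ge1,\ x\in[\gamma(s_1(t)),\gamma(s_2(t))]\big\}.$$

Each of these segments lies in the convex hull of three consecutive points $z_n$. So if $(x_n,t_n)\in\Sigma$ and $t_n\to\infty$, then $x_n\rightharpoonup0$ and $\|x_n\|\ge2$, and $(x_n)$ does not converge in norm. Let $\rho$ be given by Lemma 5.1, and put

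$$A_jx=\gamma\big(s_j(\rho(x))\big),\qquad V_jx=x-A_jx\qquad(j=1,2).$$

Condition (i) of Lemma 5.2 holds by the choice of $\rho$. Condition (ii) holds, by continuity of $\rho$, for

$$\mathcal P=\{(x,y):|\rho(x)-\rho(y)|>\tfrac16\}.$$

Let $A_3=g$ be given by that lemma. Then $x\notin\operatorname{co}\{A_1x,A_2x,A_3x\}$ for all $x$. On $\mathcal P$ we have $\|A_3x-A_3y\|\le k\|x-y\|$. Off $\mathcal P$, (5.5) gives $A_1x=A_1y$ or $A_2x=A_2y$. The remaining assertions follow from the Cauchy–Schwarz inequality and Lemma 5.3. $\square$

**Remark 5.1.**

(a) For the operator constructed in Theorem 5.1, $F(x,y)=T(x)(y-x)$ satisfies (1.5). It also satisfies every part of hypothesis (H1) in [3] except the pseudomonotonicity condition. That condition therefore cannot be replaced by (1.5) or (1.6), even on bounded sets.

(b) We do not know whether the uniform inequality for the $T_j$ in Theorem 5.2 forces solvability when there are only two criteria. Nor do we know whether Theorem 3.1 extends to infinitely many blocks.
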